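# Size and Alternation in Approximants for Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *$n$-approximant* of a $\mu$-calculus formula $\varphi$ is a formula that implies $\varphi$ on all Kripke Structures, and that holds wherever $\varphi$ can be proved, under the inductive semantics, on an abstraction with at most $n$ states. Gazda and Willemse obtain one by unfolding all least fixpoints. We determine how far this construction can be improved. Suppose that $\varphi$ has $h$ alternation levels of least fixpoints and that the approximant may keep $k<h$ levels. If $h$ is polynomially related to $n$ and $\varphi$ has polynomial size, then the worst-case size of the smallest approximant, with subformulae shared, is
$$n^{\Theta\left(\frac{\log n}{\log(2+(\log n)/\lambda)}\right)},\qquad\text{where }\lambda=\log\frac{h+1}{k+1}.$$
In this range, removing all least fixpoints costs $n^{\Theta(\log n)}$, and removing just one per cent of the levels already costs $n^{\Theta(\log n/\log\log n)}$. The lower bounds are unconditional and hold even for abstractions without hypertransitions.

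## 1 Introduction

Abstraction allows a model checker to establish a property of a large system by inspecting a small one. For the $\mu$-calculus, two standard kinds of abstract model are Kripke Modal Transition Systems (KMTSs) and their generalisation with must hypertransitions (GTSs) [20]. A finite GTS can witness any greatest fixpoint property [10], but it can witness only a bounded amount of progress towards a least fixpoint.

Gazda and Willemse [12, Proposition 4 and Lemma 1] make this limitation precise. They unfold every least fixpoint of $\varphi$ a total of $n$ times. The resulting formula has two properties, on which their completeness analysis rests:

1. it implies $\varphi$;
2. it holds in every Kripke Structure for which an $n$-state GTS proves $\varphi$.

We call any formula with these properties an *$n$-approximant*. Unfolding is expensive, since $h$ nested least fixpoints can produce about $n^h$ copies of the innermost body. We ask how much of this expense is necessary, and whether it disappears if the approximant may keep some least fixpoints.

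We answer both questions, up to a constant factor in the exponent, when $h$ is polynomially related to $n$ and $\varphi$ has polynomial size. The general formula is in Theorem 4. The table gives three instances, for a fixed $0<\delta<1$.

| Levels kept | Worst-case size of the smallest $n$-approximant |
|---|---|
| $k\le h^{1-\delta}$, including $k=0$ | $n^{\Theta(\log n)}$ |
| $k=\lfloor\delta h\rfloor$ | $n^{\Theta(\log n/\log\log n)}$ |
| $h-h^{1-\delta}\le k<h$ | $n^{\Theta(1)}$ |

One can therefore always save $h^{0.99}$ levels at polynomial cost, but in general not $0.01h$ levels. The lower bounds apply to every approximant, however it is constructed.

The proof has two parts. We first show, for all values of the parameters, that the size of approximants is governed by *universal starred trees*. These are universal ordered trees in which some nodes may be used repeatedly. We then estimate the size of such trees.

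**Related work.** Universal trees originate in the succinct progress measures of Jurdziński and Lazić [15]. They have been used to evaluate nested fixpoints [2, 13], so our upper bound for $k=0$ is known in substance. Lehtinen [18] reduces the number of priorities of an $n$-vertex parity game to $O(\log n)$ at quasi-polynomial cost; see also [9, 19].

The closest earlier result is due to Czerwiński *et al.* [7]; see also [6]. They prove a quasi-polynomial lower bound for nondeterministic *safety* automata on *words* that accept the paths of small graphs with only even cycles and reject all words violating the parity condition. We go beyond this in two directions. First, our bound holds for arbitrary formulae, that is, for alternating automata on Kripke Structures. This needs a new argument, since on words a conjunction of $h$ counters is a separator of polynomial size. Second, we allow any number of odd priorities and find the whole trade-off. To our knowledge, the resulting lower bound is new even for deterministic word automata (Corollary 1).

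Our bounds are also a quantitative form of the strictness of the alternation hierarchy [1, 4]. We borrow three techniques: progress measures [14], the pruning of an alternating automaton by a positional Rabin strategy, as in [3], and the decomposition of an automaton into maximal accepting loops, as in [5].

**Outline.** Section 2 fixes the setting. Section 3 translates between approximants and universal starred trees. Section 4 estimates the size of these trees and derives the trade-off. Section 5 lists what remains open.

## 2 Preliminaries

We fix an infinite set of atomic propositions. The symbol $\log$ denotes the binary logarithm. An infinite bounded sequence of natural numbers is *even* if the largest value occurring infinitely often is even, and *odd* otherwise.

**Definition 1.** A *GTS* consists of a set $S$ of states, a may relation $R^-\subseteq S\times S$, a must relation $R^+\subseteq S\times 2^S$, and a consistent set of literals labelling each state. Whenever $s\,R^+A$, all members of $A$ are may-successors of $s$. A GTS is a *KMTS* if all these sets $A$ are singletons. A *Kripke Structure* is a KMTS in which may and must transitions coincide and every label decides every proposition.

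A *mixed simulation* from a Kripke Structure $K$ to a GTS $M$ is a relation such that, whenever $s$ is related to $t$:

- the label of $t$ is contained in that of $s$;
- every successor of $s$ is related to a may-successor of $t$;
- for every $t\,R^+A$, some successor of $s$ is related to a member of $A$.

We then write $\langle K,s\rangle\le_{mix}\langle M,t\rangle$.

We represent formulae as graphs, so that subformulae can be shared; see [17].

**Definition 2.** A *formula* is a finite directed graph with an initial vertex. Its vertices are called *subformulae*, and their number is its *size*. Each subformula has a priority in $\mathbb N$ and one of the following types: a literal, without successors; $\wedge$ or $\vee$, with any number of successors; $\Box$ or $\Diamond$, with one successor. A formula has *$\mu$-depth at most $k$* if all its priorities are at most $2k$.

A closed textual formula with alternation pattern $\nu(\mu\nu)^k$ gives a graph of $\mu$-depth at most $k$ whose size is at most its length. Conversely, every such graph can be written out as such a formula. Our lower bounds thus apply to textual length as well. The formulae of $\mu$-depth $0$ are those without least fixpoints.

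We use the game form of the standard inductive semantics [20]. A position is a pair of a state and a subformula.

- Verifier chooses at $\vee$, and Falsifier chooses at $\wedge$.
- At $\Box$, Falsifier chooses a may-successor.
- At $\Diamond$, Verifier chooses a must transition $s\,R^+A$, and Falsifier chooses a member of $A$.
- At a literal, Verifier wins if and only if the literal is in the label.

A player who cannot move loses. Verifier wins an infinite play if its sequence of priorities is even. We write $\langle M,s\rangle\models q$ if she wins from $(s,q)$. If $\langle K,s\rangle\le_{mix}\langle M,t\rangle$, then every formula satisfied by $\langle M,t\rangle$ is satisfied by $\langle K,s\rangle$ [20].

We need two facts about games. In a parity game, each player has one positional strategy that wins from all of that player's winning positions [11, 21]. A finite game whose objective is a disjunction of parity conditions, which is a Rabin condition, is determined, and the player with that objective has such a positional strategy [21].

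**Definition 3.** A formula $\psi$ is an *$n$-approximant* of $\varphi$ if, for every Kripke Structure $K$ and state $s$:

- **(A1)** if $\langle K,s\rangle\models\psi$, then $\langle K,s\rangle\models\varphi$;
- **(A2)** if $\langle K,s\rangle\le_{mix}\langle M,t\rangle\models\varphi$ for some GTS $M$ with at most $n$ states, then $\langle K,s\rangle\models\psi$.

Our hard instance is a version of the usual parity game formula [11]:
$$W_h=\nu X_{2h}.\,\mu X_{2h-1}\ldots\mu X_1.\,\nu X_0.\ \Box\bigvee_{c=0}^{2h}(p_c\wedge\Diamond X_c).$$
It has size $O(h)$ and $\mu$-depth $h$. In each round of its game on a Kripke Structure, Falsifier takes a transition. Verifier then names a proposition $p_c$ true in the state reached, and takes a further transition. She wins an infinite play if the sequence of named indices is even.

## 3 On the Size of Approximants

### 3.1 Starred trees

A *tree of height $h$* is a finite ordered rooted tree with all leaves at depth $h$. The height of a node is its distance to the leaves. The *levels* are the $h$ layers of non-root nodes. We write $|T|$ for the number of leaves of $T$, and $T_x$ for the subtree rooted at $x$. To *glue* trees of the same positive height is to identify their roots and concatenate their lists of children.

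**Definition 4.** A *starred tree* is a tree in which some non-root nodes carry a star. Its *star height* is the largest number of stars on a branch.

An *embedding* of a tree $T$ in a starred tree $U$ of the same height is a map $f$ on nodes that sends the root to the root and the children of each $x$ to children of $f(x)$, subject to one condition. If $x$ is an earlier sibling of $y$, then either $f(x)$ is an earlier sibling of $f(y)$, or $f(x)=f(y)$ is starred.

We call $U$ *$(N,h)$-universal* if every tree of height $h$ with at most $N$ leaves embeds in it. The least number of leaves of an $(N,h)$-universal starred tree of star height at most $k$ is denoted by $F(N,h,k)$.

For $k=0$ these are the universal trees of [7]. At the other extreme $F(N,h,h)=1$, since a fully starred path is universal. When we form $U_x$, we forget any star on $x$.

### 3.2 From starred trees to approximants

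Let $U$ be a starred tree of height $h$. Write $u_i$ for the ancestor of a leaf $u$ at height $i$, and $\mathrm{st}(x)$ for the star height of $U_x$. We define a graph $\Gamma(U)$ on the leaves, whose edges carry an *input* and an *output*:

- There is an edge $u\to u'$ with input $2i$ if $u_i=u'_i$. Its output is $2\,\mathrm{st}(u_i)$.
- There is an edge $u\to u'$ with input $2i+1$ if $u_i$ is an earlier sibling of $u'_i$, or if $u_i=u'_i$ is starred. Its output is $2\,\mathrm{st}(u_i)+1$ if $u_i$ is starred, and $0$ otherwise.

The output depends only on $u$ and the input $d$, and we denote it by $o(u,d)$. It is at most twice the star height of $U$. An embedding of $T$ in $U$ maps edges of $\Gamma(T)$ to edges of $\Gamma(U)$ with the same input.

**Lemma 1.** On every infinite path of $\Gamma(U)$, the inputs are even if and only if the outputs are even.

*Proof.* Let the largest input occurring infinitely often be $2i$ or $2i+1$. Inputs up to $2i$ preserve the ancestor at height $i$, and input $2i+1$ can only move it to a later sibling. So this ancestor is eventually a fixed node $x$.

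From then on, inputs up to $2i$ give outputs at most $2\,\mathrm{st}(x)$, with equality for input $2i$. If input $2i+1$ occurs infinitely often, then $x$ is starred, and this input gives output $2\,\mathrm{st}(x)+1$. ∎

In particular, if $T$ has no stars, then every infinite path of $\Gamma(T)$ has even inputs.

**Theorem 1.** Every formula $\varphi$ of size $m$ and $\mu$-depth at most $h$, where $h\ge1$, has an $n$-approximant of $\mu$-depth at most $k$ and size $O(hm\cdot F(nm,h,k))$.

*Proof.* Let $U$ attain $F(nm,h,k)$, and let $\Omega(q)$ be the priority of a subformula $q$ of $\varphi$. Write $c\preceq d$ if $c=d$, or if $d$ is odd and larger than $c$. If $c_j\preceq d_j$ for all $j$ and $(d_j)$ is even, then $(c_j)$ is even.

For subformulae $q$ of $\varphi$, leaves $u$ of $U$ and $c,d\le 2h$, the formula $\psi$ has the following subformulae.

- $\langle q,u\rangle$ has the type of $q$ and priority $0$. Its successors are $[q',u,\Omega(q)]$, for the successors $q'$ of $q$.
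- $[q,u,c]$ has priority $0$. It is the disjunction of all $\{q,u,d\}$ with $c\preceq d$.
- $\{q,u,d\}$ has priority $o(u,d)$. It is the disjunction of all $\langle q,u'\rangle$ such that $\Gamma(U)$ has an edge $u\to u'$ with input $d$.

The initial vertex is the disjunction of all $\langle q_0,u\rangle$, where $q_0$ is initial in $\varphi$. The size and $\mu$-depth are as claimed.

A winning strategy of Verifier for $\psi$ projects to a strategy for $\varphi$. In an infinite play the outputs are even. By Lemma 1 so are the inputs $d$, and hence so are the priorities of $\varphi$. This proves (A1).

For (A2), it suffices to show that $\varphi$ implies $\psi$ on every GTS with at most $n$ states. Fix a positional winning strategy for $\varphi$. Consider the graph of Verifier's winning positions and the moves consistent with the strategy, where a move from $(s,q)$ has label $\Omega(q)$. It has at most $nm$ vertices, and the largest label of every closed walk is even.

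We build the tree $T$ of a progress measure [14]. Its root, at height $h$, is the set of all vertices. The children of a node $X$ of height $i+1$ are the strongly connected components of $X$ under the edges with labels at most $2i+1$, in topological order. Each vertex $v$ lies in one leaf $\pi(v)$, so $|T|\le nm$.

Take an edge $v\to v'$ with label $c$. Let $i$ be the largest height at which $v$ and $v'$ lie in different nodes, or $-1$ if there is none.

- If $c\le2i+1$, then $\Gamma(T)$ has an edge $\pi(v)\to\pi(v')$ with input $2i+1$, and $c\preceq 2i+1$.
- If $c>2i+1$, then $c$ is even, since otherwise the edge would lie on a closed walk with largest label $c$. So $\Gamma(T)$ has an edge $\pi(v)\to\pi(v')$ with input $c$.

Let $f$ embed $T$ in $U$. In the game for $\psi$, Verifier follows her strategy, uses the inputs just found, and keeps the current leaf equal to $f(\pi(v))$. An infinite play traces a path of $\Gamma(T)$, so its inputs are even. By Lemma 1 its outputs in $\Gamma(U)$ are even, and she wins. ∎

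### 3.3 From approximants to starred trees

Fix $h\ge1$ and $n\ge4$, and put $N=\lfloor n/4\rfloor$. We first turn trees into graphs.

Let $T$ be a tree of height $h$, and let $\mathrm{first}(x)$ be the first leaf below a node $x$. The vertices of $H_T$ are the leaves of $T$. Each leaf contributes a self-loop with input $0$. A node of height $i$ with children $x_1,\dots,x_r$, where $r\ge2$, contributes

- an edge $\mathrm{first}(x_a)\to\mathrm{first}(x_{a+1})$ with input $2i-1$, for each $a<r$;
- an edge $\mathrm{first}(x_r)\to\mathrm{first}(x_1)$ with input $2i$.

There are at most $3|T|-2$ edges. The part $H_x$ contributed by a node $x$ and its descendants is strongly connected. Since $H_T$ is a subgraph of $\Gamma(T)$, all its infinite paths have even inputs. Let $H$ be the disjoint union of the graphs $H_T$ with $|T|\le N$.

**Definition 5.** A *separator* is a finite directed multigraph $\mathcal N$, whose edges carry an input in $\{0,\dots,2h\}$ and an output in $\{0,\dots,2k\}$, with the following properties.

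- **(S1)** Every closed walk of $\mathcal N$ with even largest output has even largest input.
- **(S2)** There is a finite multigraph $\Pi$ with homomorphisms to $H$ and to $\mathcal N$ that agree on inputs, such that:
  - every vertex $v$ of $H$ has a vertex of $\Pi$ over it;
  - at every vertex over $v$, every edge leaving $v$ has a lift to $\Pi$;
  - every closed walk of $\Pi$ has even largest output.

We show that every approximant of $W_h$ contains a separator, and that every separator contains a universal starred tree.

**Proposition 1.** If $\psi$ is an $n$-approximant of $W_h$ of $\mu$-depth at most $k$, then there is a separator with at most as many vertices as $\psi$ has subformulae.

*Proof.* Call a state of a Kripke Structure *losing* if it does not satisfy $W_h$. Call a subformula of $\psi$ *reliable* if no losing state of any Kripke Structure satisfies it.

*Padding.* For each subformula $q$ of $\psi$, choose a losing state that satisfies $q$ and a losing state that does not, whenever these exist. Let $P$ be the set of chosen states, in the disjoint union of their structures. Then:

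- **(P1)** if $q$ is not reliable, then some state in $P$ satisfies $q$;
- **(P2)** if all states in $P$ satisfy $q$, then all losing states of all structures satisfy $q$.

Extend this union to a Kripke Structure $K$ by adding the vertices and the edges of $H$ as states. For an edge $e$ from $v$ to $v'$ with input $c$, add transitions from $v$ to $e$, from $e$ to $v'$, and from $e$ to every state in $P$. Only $p_c$ is true at $e$, and no proposition is true at $v$.

Every vertex of $H$ satisfies $\psi$. To see this, form a KMTS from the vertices and edges of one $H_T$, with their labels, and a state $\top$ with empty label. It has may transitions $v\to e$, $e\to v'$, $e\to\top$ and $\top\to\top$, and must transitions $e\to v'$. It has at most $4|T|-1\le n$ states. The identity on $H_T$, together with all pairs $(s,\top)$, is a mixed simulation from $K$. Each vertex satisfies $W_h$ in this KMTS, because all infinite paths of $H_T$ are even. So (A2) applies.

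Let $Q$ be the set of reliable subformulae that hold at some vertex of $H$. By (A1) it contains the initial subformula. Fix a positional strategy $\sigma$ of Verifier for $\psi$ on $K$ that wins from all her winning positions.

*An auxiliary game.* Let $q\in Q$, and let $e$ be an edge from $v$ to $v'$ with $\langle K,v\rangle\models q$. A *$(q,e)$-thread* is a finite $\sigma$-play from $(v,q)$ with exactly two modal moves. The first is a $\Box$-move to $e$. The second is a $\Diamond$-move to a position $(v',q')$ with $q'$ reliable, and it ends the thread. Then $q'\in Q$. The *output* of a thread is its largest priority.

Builder and Selector play in rounds. From $q\in Q$, Builder picks an edge $e$ whose source satisfies $q$. Selector picks a $(q,e)$-thread, and loses if there is none. The next round starts from the final subformula $q'$ of the thread. Selector wins an infinite play if the inputs of the edges are even or the outputs of the threads are odd. Only $q'$ and the output of a thread matter, so this is a finite Rabin game.

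*Selector wins from every $q\in Q$.* Suppose instead that Builder has a winning strategy $\tau$ from some $q$. Let $g$ range over the finite $\tau$-plays from $q$ that consist of whole rounds. Let $q_g$ be the subformula in which $g$ ends, let $e_g$ be the edge that $\tau$ then picks, and let $v_g$ be its source. Extend $K$ by two states for each $g$:

- $a_g$ has the label of $v_g$. Its successors are those of $v_g$, together with $b_g$.
- $b_g$ has the label of $e_g$. Its successors are the states in $P$ and the states $a_{g'}$, for the one-round extensions $g'$ of $g$.

Old states get no new transitions, so $\sigma$ is still winning on them.

Every $a_g$ is losing. In the game for $W_h$, Falsifier always moves from $a_g$ to $b_g$, where Verifier must name the input of $e_g$. If she ever enters $P$, she loses. Otherwise she is eventually stuck, or the play follows an infinite $\tau$-play, whose inputs are odd.

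On the other hand, $a_g$ satisfies $q_g$. At $a_g$ and $b_g$, Verifier copies what $\sigma$ does at $v_g$ and $e_g$. The copied play starts in a winning position, so she wins if it makes no further modal move. Modal moves are handled as follows.

1. At $a_g$ with $\Diamond q'$, she makes the move of $\sigma$, which enters $K$, and continues with $\sigma$.
2. At $a_g$ with $\Box q'$, Falsifier either enters $K$, where she continues with $\sigma$, or moves to $b_g$, where she continues copying.
3. At $b_g$ with $\Box q'$, the copied position at $e_g$ is winning, so all of $P$ satisfies $q'$. All successors of $b_g$ are losing, so by (P2) they satisfy $q'$. She switches to a winning strategy.
4. At $b_g$ with $\Diamond q'$ and $q'$ not reliable, she moves to a state given by (P1) and wins.
5. At $b_g$ with $\Diamond q'$ and $q'$ reliable, $\sigma$ cannot move into $P$, so it moves to the target of $e_g$. The copied play is then a $(q_g,e_g)$-thread, which determines an extension $g'$. She moves to $a_{g'}$ and starts again.

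If case 5 occurs infinitely often, the threads form an infinite $\tau$-play. Its outputs are even, so Verifier wins. Thus the losing state $a_g$ satisfies the reliable subformula $q_g$, a contradiction.

*The separator.* Fix a positional winning strategy of Selector. The graph $\mathcal N$ has vertex set $Q$ and one edge for every move $(q,e)$ of Builder. This edge leads from $q$ to the final subformula of the selected thread. It carries the input of $e$ and the output of the thread. Repeating a closed walk forever gives a play won by Selector, so (S1) holds.

The vertices of $\Pi$ are the pairs $(v,q)$ with $v$ a vertex of $H$, $q\in Q$ and $\langle K,v\rangle\models q$. For each edge $e$ from $v$ to $v'$, there is an edge $(v,q)\to(v',q')$ over $e$ and over the edge $(q,e)$ of $\mathcal N$. The initial subformula provides a vertex over every $v$. Along a closed walk of $\Pi$, the selected threads concatenate to a cyclic $\sigma$-play from a winning position. Its largest priority is even, so (S2) holds. ∎

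**Proposition 2.** Every separator has at least $F(N,h,k)$ vertices.

*Proof.* A *loop* is a nonempty strongly connected set of edges of $\mathcal N$. It is *accepting* if its largest output is even.

We define by induction when a loop $\Lambda$ *realises* a tree $T$ of height $i$. It must be accepting and have inputs at most $2i$. If $i>0$, let $T_1,\dots,T_r$ be the subtrees at the children of the root. Then there must also be loops $\Lambda_1,\dots,\Lambda_r\subseteq\Lambda$ realising them, such that for each $a<r$ some path in $\Lambda$ with largest input $2i-1$ leads from $\Lambda_a$ to $\Lambda_{a+1}$.

*Every tree $T$ of height $h$ with $|T|\le N$ is realised.* For a node $x$ of $T$, let $\Pi_x$ be the part of $\Pi$ over $H_x$. Call a bottom strongly connected component of $\Pi_x$ an *$x$-block*. Since edges lift and $H_x$ is strongly connected, an $x$-block has an edge, and it has a vertex over every vertex of $H_x$. By (S2), its image in $\mathcal N$ is an accepting loop.

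We show by induction that this image realises $T_x$. For a leaf there is nothing more to check. Otherwise, let $x$ have height $i$ and children $x_1,\dots,x_r$, and let $B$ be an $x$-block. From a vertex of $B$ over $H_{x_1}$, walk within $\Pi_{x_1}$ to an $x_1$-block $B_1$. Given $B_a$, take a vertex of it over $\mathrm{first}(x_a)$ and lift the edge to $\mathrm{first}(x_{a+1})$, which has input $2i-1$. Then walk within $\Pi_{x_{a+1}}$ to an $x_{a+1}$-block $B_{a+1}$. All of this happens inside $B$, as $B$ is a bottom component. The images of $B_1,\dots,B_r$ are the required loops.

*The realised trees embed in one starred tree.* We prove the following claim by induction on $i$.

> Let $D$ be a set of edges in which all accepting loops have outputs at most $2\ell$, and in which some tree of height $i$ is realised. Then all trees of height $i$ realised in $D$ embed in one starred tree of star height at most $\ell$, which has no more leaves than $D$ has vertices.

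For $i=0$, take a single node. Let $i>0$. Two accepting loops with a common vertex have an accepting union, so the maximal accepting loops in $D$ are vertex-disjoint. By gluing, we may assume that $D$ is itself an accepting loop. Let $2\ell'\le2\ell$ be its largest output.

Consider the strongly connected components formed by the edges of $D$ with inputs at most $2i-1$. List as $D_1,\dots,D_p$, in topological order, those in which some tree of height $i-1$ is realised. The root of our starred tree has one child for each $D_a$.

- If $D_a$ has no edge with input $2i-1$, the child is unstarred. Its subtree is given by the induction hypothesis for $D_a$ and $\ell$.
- If $D_a$ has such an edge, then by (S1) it has no edge with output $2\ell'$. All accepting loops in $D_a$ therefore have outputs at most $2\ell-2$. The child is starred, and its subtree is given by the induction hypothesis for $D_a$ and $\ell-1$.

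The bounds on the star height and on the number of leaves hold, since the $D_a$ are vertex-disjoint.

Suppose that $T$ is realised in $D$ by means of $\Lambda_1,\dots,\Lambda_r$. Each $\Lambda_b$ lies in some $D_{a(b)}$, and the connecting paths give $a(b)\le a(b+1)$. If equality holds, the connecting path lies in $D_{a(b)}$. That component then contains input $2i-1$, so its child is starred. Hence $T$ embeds, and the claim follows.

Applying the claim to all of $\mathcal N$, with $i=h$ and $\ell=k$, gives an $(N,h)$-universal starred tree. ∎

Propositions 1 and 2 together give the converse of Theorem 1.

**Theorem 2.** For all $h\ge1$, $k\ge0$ and $n\ge4$, every $n$-approximant of $W_h$ of $\mu$-depth at most $k$ has size at least $F(\lfloor n/4\rfloor,h,k)$. This holds even if (A2) is required only for KMTSs.

Proposition 2 also applies directly to word automata.

**Corollary 1.** Consider a deterministic parity automaton over $\{0,\dots,2h\}$ with priorities in $\{0,\dots,2k\}$. Suppose that it rejects all odd words, and accepts all words read along graphs with at most $N$ vertices and only even infinite paths. Then it has at least $F(N,h,k)$ states.

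*Proof.* Its reachable part is a separator. For $\Pi$, take the part of its product with $H$ that is reachable from the pairs of a vertex and the initial state. ∎

## 4 Universal Starred Trees

### 4.1 Lower bounds

We give three bounds. The first applies whenever a level is saved at all.

**Lemma 2.** If $k<h$, then $F(N,h,k)>N/2$.

*Proof.* Suppose that every branch of $U$ has an unstarred non-root node. We construct, by induction on the height, a tree with at most $2|U|$ leaves that does not embed in $U$.

Go through the children $x_1,\dots,x_p$ of the root in order. For a starred child $x_a$, take a tree that does not embed in $U_{x_a}$, given by induction. For an unstarred child, take two paths. Put all these trees, in order, under a new root.

In any embedding, induction on $a$ shows that the last tree taken for $x_a$ is mapped to a child later than $x_a$. For $a=p$ this is impossible. ∎

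The second bound is useful when $k$ is much smaller than $h$. A *window* is a nonempty set of consecutive levels.

**Lemma 3.** Let $r,t\ge1$ be integers with $(r+1)^t\le N$ and $t\le h$. Then
$$F(N,h,k)\ \ge\ \Big((4k/h)^r+2rt/h\Big)^{-t/2}.$$

*Proof.* Put $w=\lfloor h/t\rfloor\ge h/(2t)$. A *random comb* of height $w$ consists of a path, the *spine*, and some teeth. Draw $r$ of the $w$ levels independently and uniformly. At each level drawn, give the spine node one later sibling, with a path below it. A comb has at most $r+1$ leaves.

Let $V$ be a starred tree of height $w$, with $\kappa_u$ stars on the branch to the leaf $u$. Put $\theta(\kappa)=\min\{1,(\kappa/w)^r+r/w\}$. We claim that
$$\Pr[\text{the comb embeds in }V]\le\sum_u\theta(\kappa_u).\tag{1}$$
At most $|V|-1$ levels of $V$ contain a pair of siblings. The probability of drawing such a level is at most $|V|r/w$. If none is drawn, an embedding must identify the root of each tooth with its sibling on the spine. All drawn levels are then starred on the image of the spine. This has probability at most $\sum_u(\kappa_u/w)^r$. Since a probability is at most $1$, we obtain (1).

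Now take independent random combs $C_1,\dots,C_t$. Form $T$ by replacing every leaf of $C_1$ by a copy of $C_2$, every resulting leaf by a copy of $C_3$, and so on. Extend the leaves by paths to reach height $h$. Then $|T|\le N$.

Let $U$ be a starred tree of height $h$. Let $\kappa_{u,a}$ be the number of stars that the branch to $u$ has in the $a$-th window of $w$ levels. Then
$$\Pr[T\text{ embeds in }U]\le\sum_u\prod_{a=1}^t\theta(\kappa_{u,a}).\tag{2}$$
Indeed, condition on the tree $T'$ that replaces the leaves of $C_1$. Let $V$ be spanned by the nodes $x$ of depth $w$ such that $T'$ embeds in $U_x$. If $T$ embeds in $U$, then $C_1$ embeds in $V$. Apply (1), take expectations over $T'$, and use induction on the number of combs. With no combs left, the bound is trivial.

If $U$ is universal, the left side of (2) is $1$. If its star height is at most $k$, then on each branch at least $t/2$ windows have $\kappa_{u,a}\le2k/t$. For these windows $\theta(\kappa_{u,a})\le\min\{1,(4k/h)^r+2rt/h\}$. The lemma follows. ∎

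When $k$ is close to $h$, a branch can fill almost all of these fixed windows with stars. The third bound uses trees whose side branches start their own branching wherever they leave the spine.

**Lemma 4.** Let $t\ge1$ be an integer, let $b=\lfloor(h-k)/(2t)\rfloor\ge1$, and let $\rho=2\ln(2h^t)/b$. If $\rho\le1$ and $(1+\rho h)^t\le N/2$, then $F(N,h,k)\ge b^t$.

*Proof.* We define random trees $T_s(i)$ of height $i\le h$. The tree $T_0(i)$ is a path. For $s>0$, start with a spine of height $i$. Independently with probability $\rho$, each non-root spine node, say of height $i'$, receives a later sibling that is the root of an independent copy of $T_{s-1}(i')$. By induction, the expected number of leaves of $T_s(i)$ is at most $(1+\rho h)^s$.

Suppose that $U$ is $(N,h)$-universal, has star height at most $k$, and has $|U|<b^t\le h^t$. Call a set $X$ of nodes of $U$, all of height $i$, *$s$-good* if with probability at least $1/2$ the tree $T_s(i)$ embeds in $U_x$ for some $x\in X$. We prove the following claim by induction on $s$.

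> If $X$ is $s$-good, and every branch has at least $2bs$ unstarred nodes strictly below $X$, then there are at least $b^s$ leaves below $X$.

Here only branches through $X$ are meant. For $s=0$, a good set is nonempty. Let $s>0$. For each leaf $u$ below $X$, consider the first $2b$ unstarred nodes strictly below $X$ on the branch to $u$. Call such a node $y$ *bad* if the set of its siblings, excluding $y$, is not $(s-1)$-good.

Suppose that an embedding maps the spine onto the branch to $u$. At a bad node $y$, either no side tree was generated, or the side tree embeds at a sibling of $y$. This event has probability at most $1-\rho/2$. For a fixed $u$, these events are independent. If every $u$ had at least $b$ bad nodes, the probability of an embedding would be at most
$$|U|(1-\rho/2)^b\le|U|e^{-\rho b/2}=|U|/(2h^t)<1/2.$$
So some $u$ has at least $b$ nodes that are not bad. Their sets of siblings are $(s-1)$-good and have disjoint sets of leaves below them. Every branch through one of these sets has at least $2bs-2b$ unstarred nodes strictly below it. By induction, there are at least $b\cdot b^{s-1}$ leaves in total. This proves the claim.

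By Markov's inequality, $T_t(h)$ has at most $N$ leaves with probability at least $1/2$. So the set consisting of the root of $U$ is $t$-good. Every branch has at least $h-k\ge2bt$ unstarred non-root nodes. The claim gives $|U|\ge b^t$, a contradiction. ∎

### 4.2 An upper bound

A window can be handled in two ways. Starring it costs no leaves, but uses stars. If almost all leaves of the embedded tree lie below one node at the end of the window, we can instead leave the path to that node unstarred. We then pay for the side branches, which are small.

**Lemma 5.** Let $r\ge2$, $a\ge r\ln N$ and $b\ge1$ be integers. Suppose that the $h$ levels can be divided into $a+b$ windows, any $a$ of which contain at most $k$ levels in total. Then
$$F(N,h,k)\le(2h+1)^{\log N/\log r}\,(a+1)(b+1)\binom{a+b}{a}.$$

*Proof.* For real $z\ge1$ and integers $\alpha\le a$, $\beta\le b$ with $\alpha\ge r\ln z$ and $\beta\ge0$, we build a starred tree $U(z,\alpha,\beta)$ on the last $\alpha+\beta$ windows. It is universal for trees with at most $z$ leaves, and each of its branches has stars in at most $\alpha$ windows.

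If $\beta=0$, take a fully starred path. Otherwise, if $z<2$, take an unstarred path. In the remaining case $\alpha\ge1$, and we glue two trees.

1. The first is a starred path through the first window, followed by $U((1-1/r)z,\alpha-1,\beta)$.
2. The second is an unstarred spine through the first window, followed by $U(z,\alpha,\beta-1)$. If $z\ge r$, each non-root spine node also gets a starred sibling on either side. Each such sibling continues by a starred path to the end of the window, followed by $U(z/r,\alpha-1,\beta)$.

The condition on $\alpha$ is preserved, since $r\ln(z/r)\le r\ln((1-1/r)z)\le r\ln z-1$.

Let $T$ have at most $z$ leaves. If every node at the end of the first window has at most $(1-1/r)z$ leaves below it, then $T$ embeds in the first tree. Otherwise, map the path to a heavier node onto the spine of the second tree. Fewer than $z/r$ leaves are not below that node. The subtrees leaving the path, if there are any, therefore embed at the starred siblings on the appropriate sides.

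So $U(N,a,b)$ is $(N,h)$-universal and has star height at most $k$.

It remains to count its branches. Until it reaches a base case, a branch does one of three things in each window: it enters the first tree, it follows the whole spine, or it leaves the spine. It leaves a spine at most $\log N/\log r$ times, and each departure is specified by a level and a side. This gives at most $(2h+1)^{\log N/\log r}$ possibilities. Given the departures, the branch is determined by a word recording the other two choices. These occur at most $a$ and $b$ times respectively, so there are at most $(a+1)(b+1)\binom{a+b}{a}$ such words. ∎

### 4.3 The trade-off

For $0\le k<h$, put
$$\lambda=\log\frac{h+1}{k+1},\qquad E(N,h,k)=\frac{\log N}{\log\big(2+(\log N)/\lambda\big)}.$$

**Theorem 3.** Fix $\gamma\ge1$. For sufficiently large $N$, all $h$ with $N^{1/\gamma}\le h\le N^\gamma$, and all $0\le k<h$, we have
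$$F(N,h,k)=N^{\Theta(E(N,h,k))}.$$
The constants depend only on $\gamma$.

*Proof.* Write $L=\log N$, $E=E(N,h,k)$ and $\varepsilon=(h-k)/h$. We have $\log h=\Theta(L)$ and $1/h\le\lambda=O(L)$, so $E=\Omega(1)$. If $k>h/8$, then $\lambda=\Theta(\varepsilon)$, and hence $E=\Theta(L/\log(L/\varepsilon))$.

*Lower bound for $k\le h/8$.* Apply Lemma 3 with $r=\lceil L/\lambda\rceil$ and $t=\lfloor L/\log(r+1)\rfloor\ge E/2$. For $k\ge1$ we have $\log(h/4k)\ge\frac13\log(h/k)\ge\lambda/3$. Hence $(4k/h)^r\le2^{-L/3}$, which also holds for $k=0$. Moreover, $2rt/h=O(L^2/h)=N^{-\Omega(1)}$. So $F\ge N^{\Omega(t)}=N^{\Omega(E)}$.

*Lower bound for $k>h/8$.* Put $t=\lfloor(L-1)/\log(L^4/\varepsilon)\rfloor$. If $t=0$ or $h-k<\sqrt h$, then $E=O(1)$, and Lemma 2 suffices.

Otherwise $t=\Theta(E)$ and $t\le L$. In Lemma 4 we then have $b\ge(h-k)/(4t)=N^{\Omega(1)}$. Consequently $\rho=O(L^2/b)\le1$, and
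$$1+\rho h=O(L^3/\varepsilon)\le L^4/\varepsilon.$$
So $(1+\rho h)^t\le N/2$, and the lemma gives $F\ge b^t=N^{\Omega(E)}$.

*Upper bound for $k\le\sqrt h$.* Here $E=\Theta(L)$. The trees of [15] give $F(N,h,0)\le N^{\log h+O(1)}$; see [7, Theorem 2.2]. This is $N^{O(E)}$.

In the two remaining cases we apply Lemma 5 with
$$x=L/\lambda,\qquad r=2+\lceil\sqrt x\,\rceil,\qquad a=\lceil r\ln N\rceil.$$
Since $x=\Omega(1)$, we have $a=O(L\sqrt x)$ and $\log r=\Theta(\log(2+x))$. As $a+b\le h$, all factors in Lemma 5 other than the binomial coefficient are $N^{O(E)}$. It remains to choose the windows so that the binomial coefficient has logarithm $O(LE)$.

*Upper bound for $\sqrt h<k\le3h/4$.* Now $\lambda=\Omega(1)$, so $a=O(L^{3/2})\le k/2$. Use windows of $\lfloor k/a\rfloor$ levels, the last one possibly shorter. Their number $a+b$ is larger than $a$ and at most $3ah/k$. Therefore
$$\log\binom{a+b}{a}\le a\log(3eh/k)=O(a\lambda)=O(L^2/\sqrt x)=O(LE).$$

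*Upper bound for $k>3h/4$.* Now $a=O(L^{3/2}/\sqrt\varepsilon)\le h/2$, because $\varepsilon\ge1/h$. Put $b=\lceil4\varepsilon a\rceil\le a$, and divide the levels as evenly as possible into $a+b$ windows. Each window has at least $h/(4a)$ levels. Any $b$ windows thus contain at least $\varepsilon h=h-k$ levels, so any $a$ windows contain at most $k$. Finally,
$$\log\binom{a+b}{b}\le b\log\frac{e}{2\varepsilon}=O\big(L^{3/2}\sqrt\varepsilon\,\log(1/\varepsilon)+L\big)=O(LE).$$
The last step uses $\sqrt\varepsilon\,\log(1/\varepsilon)\log(L/\varepsilon)=O(\sqrt L)$. ∎

We can now return to approximants.

**Theorem 4.** Fix $\gamma\ge1$. Let $n$ be sufficiently large, let $n^{1/\gamma}\le h\le n^\gamma$, and let $0\le k<h$. With constants depending only on $\gamma$:

1. Every $n$-approximant of $W_h$ of $\mu$-depth at most $k$ has size $n^{\Omega(E(n,h,k))}$, even if (A2) is required only for KMTSs.
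2. Every formula of $\mu$-depth at most $h$ and size at most $n^{\gamma+1}$, in particular $W_h$, has an $n$-approximant of $\mu$-depth at most $k$ and size $n^{O(E(n,h,k))}$.

*Proof.* Combine Theorems 2 and 1 with Theorem 3, taking $N=\lfloor n/4\rfloor$ and $N=nm$ respectively, where $m$ is the size of the formula. In both cases $\log N=\Theta(\log n)$, so $E(N,h,k)=\Theta(E(n,h,k))$. The factor $O(hm)$ is absorbed because $E=\Omega(1)$. ∎

The rows of the table in Section 1 correspond to $\lambda=\Theta(\log n)$, $\lambda=\Theta(1)$ and $\lambda=n^{-\Omega(1)}$. The exponent is bounded exactly in the last case. In the range of Theorem 4, polynomial approximants therefore exist for all these formulae precisely when $h-k\le h^{1-\Omega(1)}$.

Note that the lower bound does not depend on infinite structures. By the finite model property [16], the padding in Proposition 1 can be chosen finite, and (A1) for finite structures implies (A1) for all structures.

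## 5 Conclusions and future work

The approximants of Gazda and Willemse can be compressed as far as universal starred trees allow, and essentially no further. For $h$ polynomially related to $n$, this determines the worst-case cost of every reduction in $\mu$-depth, up to a constant factor in the exponent.

Three questions remain. First, Theorems 1 and 2 hold for all parameters, but we have estimated $F$ tightly only in the polynomial range; its order of growth for fixed $h$ and $0<k<h$ is not settled here. Second, (A1) is essential to our lower bound. We claim nothing about formulae that merely agree with $\varphi$ on models with $n$ states and may be unsound on larger ones. Third, the lower bound carries over if (A2) is phrased with the thorough semantics, since that condition is stronger. The upper bound uses the inductive semantics, and we do not know its thorough counterpart.
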